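# Ambient Curvature, Forced Uniform Convexity, and Complexity in Riemannian Projection-Free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast rates for the Riemannian Frank–Wolfe method are derived from a power-type modulus of convexity of the feasible set, which is treated as a hypothesis independent of the manifold. We ask how flat a feasible set a given manifold allows. The answer depends on one integer $m$: the highest order to which a parallel normal field along a geodesic can be an eigenvector of the Jacobi operator. If $m$ is finite, every convex body with $C^{1,1}$ boundary is double-geodesically uniformly convex of power $2m+4$, and some smooth body admits no smaller power. For an open dense set of metrics, the power $16$ suffices in dimension three, $12$ in dimensions four and five, and $10$ in every higher dimension. Each value is optimal on a nonempty open set of metrics. Under a quadratic error bound, the short-step method converges at the rate $O(t^{-(2m+4)/(2m+3)})$ whenever a minimizer lies in a ball contained in the feasible set. This rate is attained, so the ambient curvature determines the worst-case exponent of the method over smooth convex bodies.

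## 1 Introduction

The speed of a Frank–Wolfe method depends on how flat the boundary of the feasible region is. In Euclidean space, strongly and uniformly convex sets give rates faster than $O(1/t)$ [2, 5]. A minimizer in the relative interior of a facet can rule out every polynomial improvement [1]. Smoothness of the boundary does not prevent this kind of flatness, since a smooth convex body may have flat sides.

For the Riemannian Frank–Wolfe method (RFW) of Weber and Sra [12], Nguyen [7] measures flatness by a double-geodesic uniform convexity condition $\mathrm{DGUC}_p(\alpha)$. Under a quadratic error bound, this condition gives the rate $O(t^{-p/(p-1)})$. In that analysis the feasible set supplies the power $p$, while the manifold enters through a constant.

This division leaves a prior question open. *Can the power $p$ be chosen freely, or does the manifold limit how flat its convex sets can be?*

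In hyperbolic space and in the positive-definite cone, the model geometries of [7], there is no limit. We show that these spaces are exceptional, and we find the limit in every manifold.

Let $\nu$ be a parallel unit normal along a geodesic, and let $R(\tau)$ be the Jacobi operator. Let $m$ be the highest order to which the component of $R(\tau)\nu$ orthogonal to $\nu$ can vanish. Our main geometric result applies to any convex set $\mathcal C$. If $x$ lies in a closed ball of radius $\rho\le1$ contained in $\mathcal C$, then

$$
\bar B\Big(\gamma_{xy}(\lambda),\ c\,\rho\,\lambda(1-\lambda)\,d(x,y)^{2m+4}\Big)\subset\mathcal C
\qquad(y\in\mathcal C,\ 0\le\lambda\le1). \tag{1.1}
$$

An inner ball bounds the curvature of the boundary from above. Inequality (1.1) turns this into a lower bound on the modulus of convexity.

The proof composes two midpoint maps so that they fix a point of the chord. The composition preserves every convex set containing the chord, and its differential tilts supporting hyperplanes by an amount determined by curvature. A convex set with an inner ball can accommodate this tilt only if the chord lies deep enough inside it.

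For generic metrics we obtain the following guarantees.

| dimension $n$ | bound on $m$ | power $p$ | short-step rate |
|---|---|---|---|
| $3$ | $6$ | $16$ | $O(t^{-16/15})$ |
| $4,\ 5$ | $4$ | $12$ | $O(t^{-12/11})$ |
| $\ge6$ | $3$ | $10$ | $O(t^{-10/9})$ |

**Contributions.**

1. We prove (1.1). When $m$ is finite, every convex body with $C^{1,1}$ boundary therefore satisfies $\mathrm{DGUC}_{2m+4}$ (Theorem 4.2).
2. We show that the table holds for an open dense set of metrics and is exact on a nonempty open set (Theorem 5.1 and Corollary 7.4).
3. We derive the RFW rate $O(t^{-(2m+4)/(2m+3)})$ from a single inner ball at a minimizer, with no uniform convexity hypothesis (Theorem 6.1).
4. In every manifold we construct smooth convex bodies that attain both the power and the rate (Theorem 7.3).

**Related work and positioning.** Three lines of work are relevant.

*Convex sets in generic manifolds.* The closest result is due to Lytchak and Petrunin [6]. They show that if a geodesic runs in a $C^1$ convex hypersurface, then the normal is a parallel eigenvector of the Jacobi operator. They deduce that such hypersurfaces are strictly convex in generic manifolds. Their theorem is qualitative and gives no modulus. We take from it the eigenvector obstruction, the use of Jacobi fields vanishing at one endpoint, and the transversality scheme. We add the modulus, its exact power, the optimal generic values, and a converse construction. In a complementary direction, Qiu [10] constructs convex bodies with a geodesic segment in the boundary, using defining functions in adapted coordinates, as we do in Section 7.

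*Curved feasible sets.* The quadratic double-geodesic condition was introduced by Scieur et al. [11], and its power-type form in [7]. The recursion that converts a modulus into a rate is that of [2, 5, 7]. Pokutta [8] localizes the Euclidean hypothesis to the solution set. These rate theorems assume curvature of the feasible set or a scaling inequality, whereas we derive it from the metric. Pokutta [9] shows that smoothness of a Euclidean feasible set does not improve linear-oracle complexity.

*Slow trajectories.* Halbey, Roux and Pokutta [3] obtained the rate $\Theta(t^{-p/(p-1)})$ on Euclidean $\ell_p$ balls, and [7] transfers their slow dynamics to the hyperbolic plane. We use the same rescaling. The new difficulty is that their hard sets need not remain convex when the curvature is anisotropic.

Section 2 fixes the setting, and Section 3 introduces the invariant $m$. Section 4 proves (1.1), and Section 5 treats generic metrics. Sections 6 and 7 give the upper bound and its sharpness. Section 8 discusses the scope of the results.

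## 2 Preliminaries and problem setting

Throughout, $(\mathcal M,g)$ is a complete smooth Riemannian manifold of dimension $n\ge3$.

### 2.1 Convex sets and inner balls

We call a compact set $\mathcal C$ *convex* if any two of its points are joined by a unique minimizing geodesic $\gamma_{xy}:[0,1]\to\mathcal C$, and $(x,y)\mapsto\operatorname{Log}_xy$ is smooth near $\mathcal C\times\mathcal C$. This covers all compact geodesically convex subsets of a Hadamard manifold, or of a small ball in any manifold. A *convex body* is a convex set with nonempty interior.

Let $D>0$ be the diameter of $\mathcal C$. As in [7], we write $\mathcal C\in\mathrm{DGUC}_p(\alpha)$ if

$$
\bar B\big(\gamma_{xy}(\lambda),\ \alpha\lambda(1-\lambda)D^{1-p}d(x,y)^p\big)\subset\mathcal C
\qquad(x,y\in\mathcal C,\ 0\le\lambda\le1).
$$

We write $\mathcal C\in\mathrm{DGUC}_p$ if this holds for some $\alpha>0$.

A point $x$ has an *inner ball* of radius $\rho\in(0,1]$ if $x\in\bar B(a,\rho)\subset\mathcal C$ for some $a$. Every interior point has one. If $\mathcal C$ is a body with $C^{1,1}$ boundary, all its points have inner balls of a common radius.

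In Sections 2–4, the letters $c,K$ denote positive constants that depend only on the metric and on $\mathcal C$. They may change from line to line.

**Lemma 2.1 (Coning).** *Let $x\in\mathcal C$ and $\bar B(o,\delta)\subset\mathcal C$, with $\delta\le1$. Then $\operatorname{Log}_x\mathcal C$ contains the ball of radius $c\delta$ about $\operatorname{Log}_xo$. Moreover, $\bar B(\gamma_{xo}(\lambda),c\lambda\delta)\subset\mathcal C$ for $0\le\lambda\le1$.*

*Proof.* By compactness, the maps $\operatorname{Log}_x$ are uniformly bi-Lipschitz diffeomorphisms on balls of a fixed radius centered in $\mathcal C$. This gives the first claim. The second follows because $\operatorname{Log}_x\mathcal C$ is star-shaped about the origin. ∎

### 2.2 The oracle and the step rule

Let $f$ be differentiable and geodesically convex on $\mathcal C$, with minimum $f^\star$ and solution set $X^\star$. It is *$L$-smooth* if

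$$
f(y)\le f(x)+\langle\nabla f(x),\operatorname{Log}_xy\rangle+\tfrac L2d(x,y)^2\qquad(x,y\in\mathcal C).
$$

It satisfies a *quadratic error bound* if $d(x,X^\star)\le\mu(f(x)-f^\star)^{1/2}$ on $\mathcal C$. By compactness, such a bound near $X^\star$ extends to $\mathcal C$ with a larger $\mu$.

At $x_t$, RFW selects any minimizer $v_t$ of $\langle\nabla f(x_t),\operatorname{Log}_{x_t}v\rangle$ over $v\in\mathcal C$. Put

$$
g_t=-\langle\nabla f(x_t),\operatorname{Log}_{x_t}v_t\rangle,\qquad r_t=d(x_t,v_t),\qquad h_t=f(x_t)-f^\star .
$$

The method stops if $g_t=0$. Otherwise it takes the *short step* $x_{t+1}=\gamma_{x_tv_t}(\eta_t)$, where $\eta_t=\min\{1,g_t/(Lr_t^2)\}$. Convexity and smoothness give

$$
g_t\ge h_t,\qquad h_{t+1}\le h_t-\tfrac12\min\Big\{g_t,\ \frac{g_t^2}{Lr_t^2}\Big\}. \tag{2.1}
$$

## 3 The alignment order of the ambient curvature

We now define the invariant that controls flatness and show that midpoint maps detect it.

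### 3.1 Flags and their order

A *flag* is a triple $\mathfrak f=(o,u,\nu)$ with $u,\nu$ orthonormal in $T_o\mathcal M$. Put $V=\{u,\nu\}^\perp$ and $\gamma(\tau)=\operatorname{Exp}_o(\tau u)$. We identify the tangent spaces along $\gamma$ by parallel transport.

Normal Jacobi fields solve $J''+R(\tau)J=0$, where $R(\tau)$ is a symmetric operator on $u^\perp$. Write

$$
R(\tau)\nu=\varkappa(\tau)\nu+b(\tau),\qquad b(\tau)\in V .
$$

The component $j=\langle J,\nu\rangle$ then satisfies

$$
j''+\varkappa j=-\langle b,J\rangle. \tag{3.1}
$$

**Definition 3.1 (Alignment order).** The *order* of $\mathfrak f$ is the order of vanishing of $b$ at $\tau=0$. For $S\subset\mathcal M$, the *alignment order* $m(S)$ is the supremum of the orders of the flags based in $S$.

**Remark 3.2 (Symmetric spaces).** Taking $\nu$ to be an eigenvector of $R(0)$ shows that $m(\mathcal M)\ge1$. In a locally symmetric space $R(\tau)$ is constant, so $m(\mathcal M)=\infty$. This includes the space forms and the affine-invariant positive-definite cone.

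We also use the Fermi coordinates $(\tau,X)\mapsto\operatorname{Exp}_{\gamma(\tau)}X$, where $X=y+z\nu$ and $y\in V$. In these coordinates the metric has the standard expansion

$$
g_{ij}=\delta_{ij}+O(|X|^2),\qquad g_{\tau\tau}=1-\langle R(\tau)X,X\rangle+O(|X|^3). \tag{3.2}
$$

### 3.2 The midpoint return map

Let $\Pi_a(x)=\gamma_{ax}(1/2)$. For a flag $\mathfrak f$ and small $s$, define

$$
H_s=\Pi_{\gamma(-s)}\circ\Pi_{\gamma(2s)},\qquad W_s=(DH_s)_o .
$$

The map $\Pi_{\gamma(2s)}$ sends $o$ to $\gamma(s)$, and $\Pi_{\gamma(-s)}$ sends $\gamma(s)$ back to $o$. Thus $H_s$ fixes $o$, and $W_0=\frac14I$. Any convex set containing $\gamma(-s)$ and $\gamma(2s)$ is mapped into itself by $H_s$.

Define the *tilt* $w_{\mathfrak f}(s)\in V$ by

$$
\langle w_{\mathfrak f}(s),Y\rangle=\langle W_sY,\nu\rangle\qquad(Y\in V).
$$

**Lemma 3.3 (Expansion of the tilt).** *The map $W_s$ preserves $u^\perp$. If $b(\tau)=\tau^lb_*+O(\tau^{l+1})$, then*

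$$
w_{\mathfrak f}(s)=\omega_l\,s^{l+2}b_*+O(s^{l+3}),
$$

*where $\omega_l>0$ depends only on $l$.*

*Proof.* For $Y\perp u$, let $J_1$ on $[0,2]$ and $J_2$ on $[-1,1]$ solve the rescaled Jacobi equation $J''+s^2R(s\tau)J=0$ with

$$
J_1(0)=Y,\qquad J_1(2)=0,\qquad J_2(-1)=0,\qquad J_2(1)=J_1(1).
$$

Differentiating the two midpoint maps gives $W_sY=J_2(0)\in u^\perp$. Moreover,

$$
J_1=\tfrac{2-\tau}2\,Y+O(s^2),\qquad J_2=\tfrac{1+\tau}4\,Y+O(s^2).
$$

Now take $Y\in V$ and put $j_i=\langle J_i,\nu\rangle$. By (3.1),

$$
-j_i''=s^2\varkappa(s\tau)j_i+s^2\langle b(s\tau),J_i\rangle ,
$$

with $j_1(0)=j_1(2)=j_2(-1)=0$ and $j_2(1)=j_1(1)$. Hence both $j_i$ are $O(s^{l+2})$, and the terms containing $\varkappa$ are $O(s^{l+4})$. Apply the identity

$$
j(a)=\frac{j(a-1)+j(a+1)}2-\frac12\int_{a-1}^{a+1}(1-|\tau-a|)\,j''(\tau)\,d\tau
$$

to $j_1$ at $a=1$ and to $j_2$ at $a=0$. We obtain $j_2(0)=\omega_ls^{l+2}\langle b_*,Y\rangle+O(s^{l+3})$, where

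$$
8\omega_l=\int_0^2(1-|\tau-1|)(2-\tau)\tau^l\,d\tau+\int_{-1}^1(1-|\tau|)(\tau^l+\tau^{l+1})\,d\tau .
$$

The first integral is positive. In the second, only the even power contributes, so it is positive as well. ∎

**Lemma 3.4 (Uniform tilt).** *Suppose $m(\mathcal C)\le m<\infty$. There is $\ell_0>0$ such that every flag based in $\mathcal C$ satisfies*

$$
\max_{0\le s\le\ell}|w_{\mathfrak f}(s)|\ge c\,\ell^{m+2}\qquad(0<\ell\le\ell_0).
$$

*Proof.* The tilt is smooth in $(\mathfrak f,s)$. By Lemma 3.3, its Taylor polynomial of degree $m+2$ in $s$ is nonzero for every such flag. These flags form a compact set, so the largest coefficient is uniformly bounded away from zero.

Rescale $[0,\ell]$ to $[0,1]$ and use the equivalence of norms on polynomials of degree at most $m+2$. For $\ell\le1$, the maximum of the Taylor polynomial on $[0,\ell]$ is at least $c\ell^{m+2}$. The remainder is at most $K\ell^{m+3}$. ∎

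## 4 From ambient curvature to feasible-set curvature

An inner ball at $x$ forces all nonnegative functions that are small at $x$ to have nearly parallel gradients there. We apply this fact to a supporting function composed with the return maps.

**Lemma 4.1 (Inner-ball estimate).** *Let $x$ have an inner ball of radius $\rho$. There is a line $\mathfrak l\subset T_x\mathcal M$ through the origin such that every $C^2$ function $\psi\ge0$ on $\mathcal C$ satisfies*

$$
\operatorname{dist}(\nabla\psi(x),\mathfrak l)^2\le K\,\|\psi\|_{C^2(\mathcal C)}\,\psi(x)/\rho .
$$

*Proof.* Choose $\rho'=c\rho\le\rho/2$ below half the injectivity radius on $\mathcal C$. Move a distance $\rho'$ from $x$ along a geodesic through the center of the inner ball, and call the resulting point $a$. Then $\bar B(a,\rho')\subset\mathcal C$, and $x=\operatorname{Exp}_a(\rho'e)$ for a unit vector $e$. Let $\mathfrak l$ be the normal line of this ball at $x$.

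For a unit vector $e'\perp e$, put

$$
h(\theta)=\psi\big(\operatorname{Exp}_a(\rho'\cos\theta\,e+\rho'\sin\theta\,e')\big).
$$

This function is nonnegative on $\mathbb R$, and $|h''|\le K\rho\|\psi\|_{C^2}$. Taylor's formula therefore gives $h'(0)^2\le2K\rho\|\psi\|_{C^2}h(0)$. As $e'$ varies, the initial velocities of these curves cover all directions of $\mathfrak l^\perp$ and have length at least $c\rho$. The claim follows. ∎

**Theorem 4.2 (Forced uniform convexity).** *Let $\mathcal C$ be convex with $m(\mathcal C)\le m<\infty$, and put $p=2m+4$. If $x$ has an inner ball of radius $\rho$, then*

$$
\bar B\big(\gamma_{xy}(\lambda),\ c\rho\lambda(1-\lambda)d(x,y)^p\big)\subset\mathcal C\qquad(y\in\mathcal C,\ 0\le\lambda\le1).
$$

*In particular, if $\mathcal C$ is a body with $C^{1,1}$ boundary, then $\mathcal C\in\mathrm{DGUC}_p$.*

*Proof.* Let $r=d(x,y)>0$. Parametrize the chord by $\gamma(\tau)=\operatorname{Exp}_o(\tau u)$, $|\tau|\le r/2$, where $o$ is its midpoint. Take any $q'\notin\mathcal C$ and put $\delta=d(o,q')$. We prove that

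$$
\delta\ge c\rho r^p. \tag{4.1}
$$

Lemma 2.1, applied from $x$ and from $y$, then gives the theorem.

Put $\ell=\epsilon_0r$, where $\epsilon_0\le1/4$ is a small constant with $\epsilon_0D\le\ell_0$. If $\delta>\epsilon_0\ell$, then (4.1) holds because $r\le D$ and $\rho\le1$. So assume $\delta\le\epsilon_0\ell$.

*A supporting function.* Let $q$ be a point of $\mathcal C$ nearest to $q'$, and set

$$
\varphi(z)=-\frac{\langle\operatorname{Log}_qq',\operatorname{Log}_qz\rangle}{d(q,q')} .
$$

The first variation of the distance to $q'$ along $\gamma_{qz}$ shows that $\varphi\ge0$ on $\mathcal C$. Also $\|\varphi\|_{C^2}\le K$ and $|\nabla\varphi(q)|=1$. Since $d(o,q)\le2\delta$, we have $\varphi(o)\le2\delta$, and $\mathbf n=\nabla\varphi(o)$ has norm $1+O(\delta)$.

The two inequalities $\varphi(\gamma(\pm\ell))\ge0$ give

$$
|\langle\mathbf n,u\rangle|\le2\delta/\ell+K\ell\le K\epsilon_0 .
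$$

For small $\epsilon_0$, the component of $\mathbf n$ orthogonal to $u$ is therefore $\theta\nu$, with $|\nu|=1$ and $\theta\ge1/2$. Consider the flag $\mathfrak f=(o,u,\nu)$.

*Comparison of tilted supports.* For $0\le s\le\ell$, the points $\gamma(-s)$ and $\gamma(2s)$ lie on the chord. Hence

$$
\psi_s=\varphi\circ H_s\circ\Pi_y
$$

is nonnegative on $\mathcal C$. It satisfies $\|\psi_s\|_{C^2}\le K$ and

$$
\psi_s(x)=\varphi(o)\le2\delta,\qquad \nabla\psi_s(x)=(D\Pi_y)_x^*\,W_s^*\mathbf n .
$$

The differential of $\Pi_y=\operatorname{Exp}_y(\frac12\operatorname{Log}_y)$ has a uniformly bounded inverse. By Lemma 4.1, all the vectors $W_s^*\mathbf n$ therefore lie within $K\sqrt{\delta/\rho}$ of one line through the origin. They are bounded, and $W_0^*\mathbf n=\mathbf n/4$. Consequently

$$
|\mathbf n\wedge W_s^*\mathbf n|\le K\sqrt{\delta/\rho}.
$$

A unit vector $Y\in V$ is orthogonal to $\mathbf n$, and $W_sY\perp u$. Thus

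$$
\theta\,|\langle w_{\mathfrak f}(s),Y\rangle|=|\langle W_s^*\mathbf n,Y\rangle|\le\frac{|\mathbf n\wedge W_s^*\mathbf n|}{|\mathbf n|}\le K\sqrt{\delta/\rho}.
$$

Maximizing over $Y$ and $s$ and using Lemma 3.4 gives $c\ell^{m+2}\le K\sqrt{\delta/\rho}$. This is (4.1). ∎

**Remark 4.3 (Hölder boundaries).** Suppose $\mathcal C=\{\Psi\ge0\}$, where $\Psi\in C^{1,\theta}$, $0<\theta\le1$, and $\nabla\Psi\ne0$ on $\partial\mathcal C$. For $x\in\mathcal C$ near the boundary and unit $Y\perp\nabla\Psi(x)$, the point $\operatorname{Exp}_x(sY+Ks^{1+\theta}\nabla\Psi(x))$ is feasible for small $s\ge0$. Hence

$$
0\le\psi(x)+s\langle\nabla\psi(x),Y\rangle+Ks^{1+\theta}
$$

for the functions $\psi$ used above. Optimizing in $s$ replaces the exponent $2$ in Lemma 4.1 by $1+1/\theta$. The same proof then gives $\mathcal C\in\mathrm{DGUC}_{(m+2)(1+1/\theta)}$.

## 5 Generic certificates

Flags form a manifold of dimension $3n-3$, and each order of vanishing of $b$ imposes $n-2$ equations. This suggests the threshold

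$$
m_n=\Big\lfloor\frac{3n-3}{n-2}\Big\rfloor=\begin{cases}6,&n=3,\\4,&n=4,5,\\3,&n\ge6.\end{cases}
$$

We show that the count is exact. The space of complete smooth metrics carries the Whitney $C^\infty$ topology.

We use the following consequence of Thom's jet transversality theorem [4, Ch. 3]. Suppose a closed subset of a jet bundle over $\mathcal M$ is a countable union of submanifolds of codimension greater than $n$. Then the sections whose jets avoid it form an open dense set.

**Theorem 5.1 (Generic alignment order).** *On every manifold of dimension $n\ge3$:*

*(a) the metrics with $m(\mathcal M)\le m_n$ form an open dense set;*

*(b) the equality $m(\mathcal M)=m_n$ holds on a nonempty open set of metrics.*

*Proof.* Write $k=m_n$.

(a) We follow the scheme of [6, Appendix A] and keep track of the dimensions. Work in a chart. Consider triples consisting of a $(k+2)$-jet of a metric at a point and two orthonormal vectors $u,\nu$. Their space has dimension $2n-3$ more than the space of jets. Each triple determines $b(0),\dots,b^{(k)}(0)$.

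These $(k+1)(n-2)$ quantities have independent differentials. To see this, add

$$
-2\epsilon\,\tau^jz\langle Y,y\rangle\,d\tau^2
$$

to the metric in Fermi coordinates, where $Y\in V$ and $0\le j\le k$. The first jet of the metric along the axis is unchanged, so the geodesic and its parallel frame are unchanged. The curvature formula shows that $b(\tau)$ becomes $b(\tau)+\epsilon\tau^jY$.

The common zero set therefore has codimension $(k+1)(n-2)>3n-3$. Its projection to the space of jets is semialgebraic and has codimension greater than $n$. The projection is closed because the orthonormal pairs form a compact set. Transversality proves (a).

(b) It suffices to find one metric for which the section

$$
S_g(\mathfrak f)=\big(b(0),\dots,b^{(k-1)}(0)\big)
$$

has a transverse zero on the manifold of flags. Such a zero persists for all nearby metrics, and we then intersect with the set in (a).

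Near the origin of $\mathbb R\times\mathbb R^{n-2}\times\mathbb R$, let $g_\epsilon=(1-2\epsilon U)\,d\tau^2+|dy|^2+dz^2$, where

$$
U=\tfrac12(z+\tau^2)|y|^2+\tfrac12z^2\langle e(\tau),y\rangle+z\tau^k\langle E_1,y\rangle .
$$

Here $E_1,\dots,E_{n-2}$ is the standard basis, and

$$
e(\tau)=\begin{cases}\tau^3E_1,&n=3,\\ \tau^3E_2,&n=4,\\ \tau^3E_2+\tau^2E_3,&n=5,\\ 0,&n\ge6.\end{cases}
$$

Identify the flags of $g_\epsilon$ with Euclidean flags by means of $g_\epsilon^{-1/2}$. The section $S_{g_\epsilon}$ is smooth in $\epsilon$ and vanishes at $\epsilon=0$. Hence $S_{g_\epsilon}/\epsilon$ converges in $C^1$ to a section $S_0$, given by the linearized curvature along straight lines. Explicitly, $S_0(o,u,\nu)$ consists of the derivatives of order less than $k$ at $s=0$ of

$$
\nabla_X^2U(o+su)\big[u_\tau\nu_X-\nu_\tau u_X,\ u_\tau Y_X-Y_\tau u_X\big],\qquad Y\in V .
$$

Subscripts denote components along $\tau$ and along $X=(y,z)$.

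At the flag $(0,\partial_\tau,\partial_z)$ this expression equals $s^k\langle E_1,Y\rangle$, so $S_0$ vanishes there. Now vary $o$ by $(\tau_0,Y_0,z_0)$, vary $u$ by $(0,Y_1,z_1)$, and vary $\nu$ by $(-z_1,Y_2,0)$. We have

$$
U_{zy}=y+ze(\tau)+\tau^kE_1,\qquad U_{yy}=(z+\tau^2)I,\qquad U_{zz}=\langle e(\tau),y\rangle .
$$

The first variation is therefore the inner product of $Y$ with

$$
Y_0+sY_1+s^2Y_2+(z_0+sz_1)e(s)+k\tau_0s^{k-1}E_1 .
$$

The first three terms give all vector polynomials of degree at most two, which suffices for $n\ge6$. For $n=4,5$, the other terms supply every coefficient of $s^3$. For $n=3$, they supply $s^3$, $s^4$ and $s^5$. In every case the variation is onto modulo $s^k$.

Thus $S_0$ has a transverse zero, and so does $S_{g_\epsilon}$ for small $\epsilon>0$. Extend $g_\epsilon$ from a coordinate ball to a complete metric on $\mathcal M$. ∎

## 6 Curvature-derived Riemannian Frank–Wolfe complexity

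For a body with $C^{1,1}$ boundary, Theorem 4.2 supplies the geometric hypothesis of the rate theorem in [7]. The pointwise form of Theorem 4.2 gives more: one inner ball is enough. In this section the constants may also depend on $f$ and on that ball.

**Theorem 6.1 (Rate from one inner ball).** *Let $\mathcal C$ be convex with $m(\mathcal C)\le m<\infty$, and put $p=2m+4$. Let $f$ be geodesically convex and $L$-smooth, with a quadratic error bound. If some minimizer $x^\star$ has an inner ball, then short-step RFW satisfies*

$$
f(x_t)-f^\star=O\big(t^{-p/(p-1)}\big).
$$

*Proof.* Assume $h_t>0$, and write $x=x_t$, $v=v_t$ and $w=-\nabla f(x)$. Convexity gives $h_t\le|w|\,d(x,X^\star)$, so $|w|\ge h_t^{1/2}/\mu$. By Lemma 2.1, every ball $\bar B(o,\delta)\subset\mathcal C$ with $\delta\le1$ gives

$$
g_t\ge\langle w,\operatorname{Log}_xo\rangle+c\delta|w|. \tag{6.1}
$$

We claim that

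$$
r_t^p\le Kg_th_t^{-1/2}. \tag{6.2}
$$

Suppose first that some minimizer is an interior point. Taking it as $o$ in (6.1) gives $g_t\ge c|w|$. Since $r_t\le D$, this proves (6.2).

Otherwise $X^\star=\{x^\star\}$. Indeed, by Theorem 4.2, the midpoint of $x^\star$ and a second minimizer would be an interior minimizer. Apply Theorem 4.2 to the chord from $x^\star$ to $v$, and let $o$ be its midpoint. Smoothness of the midpoint map gives

$$
|\operatorname{Log}_xo-\tfrac12\operatorname{Log}_xv|\le Kd(x,x^\star).
$$

Hence (6.1) yields

$$
g_t\ge\tfrac12g_t-Kd(x,x^\star)|w|+c\,d(x^\star,v)^p|w| .
$$

Since $r_t\le d(x,x^\star)+d(x^\star,v)$ and $d(x,x^\star)\le D$, we obtain

$$
r_t^p\le K\big(g_t/|w|+d(x,x^\star)\big).
$$

Both $g_t/|w|$ and $d(x,x^\star)$ are at most $\mu g_th_t^{-1/2}$, the latter because $g_t\ge h_t$. This proves (6.2).

It follows that $g_t^2/r_t^2\ge c\,g_t^{2-2/p}h_t^{1/p}\ge c\,h_t^{2-1/p}$. As $h_t$ is bounded, (2.1) gives $h_{t+1}\le h_t-c\,h_t^{2-1/p}$. Thus $h_t^{-(p-1)/p}$ increases by at least a fixed positive amount at each step. ∎

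## 7 Sharpness on a smooth hard family

Fix an integer $m\ge0$ and a flag $(o,u,\nu)$ of order at least $m$. Put $k=m+2$ and $p=2k$. We construct a convex body that is flat to order $p$ in the direction $u$, and then exhibit slow RFW trajectories on it. Normal coordinates at $o$ are written $\xi=(\xi_1,\xi_2,\xi_3)\in\mathbb Ru\times V\times\mathbb R\nu$.

### 7.1 A convex body with maximal contact

**Lemma 7.1 (The hard body).** *For every $\vartheta\in(0,1/2]$ there is $A\ge1$ with the following property. Put $P(\xi)=A(\xi_1^p+|\xi_2|^2)$. Every neighborhood of $o$ contains a convex body $\mathcal C$ with $C^\infty$ boundary such that, for some $\epsilon>0$,*

$$
\{|\xi|\le\epsilon,\ \xi_3\ge(1+\vartheta)P(\xi)\}\subset\mathcal C\subset\{\xi_3\ge(1-\vartheta)P(\xi)\}. \tag{7.1}
$$

*Proof.* Use Fermi coordinates. Let $\beta''=b$ with $\beta(0)=\beta'(0)=0$, so that $\beta=O(|\tau|^k)$ and $\beta'=O(|\tau|^{k-1})$. For $N,A\ge1$, define

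$$
Z=z+\langle\beta(\tau),y\rangle,\qquad \Phi=\tau^p+(1+N\tau^2)|y|^2,\qquad F=A\Phi-Z .
$$

The correction $\langle\beta,y\rangle$ will cancel the off-diagonal curvature term in the geodesic equation. Below, $K$ and $K_0$ are independent of $N$ and $A$. The symbol $o(1)$ refers to shrinking the neighborhood of $o$ with $N$ and $A$ fixed.

*Step 1: a differential inequality.* Dots denote derivatives along an arbitrary unit-speed geodesic near $o$. Put

$$
Q=\tau^{p-2}+N|y|^2+|\dot y|^2,\qquad E=|Z|+|\dot Z| .
$$

Since $|\tau|^{k-1}(|y|+|\dot y|)\le Q$, we have $|z|+|\dot z|\le E+KQ$. By (3.2), the geodesic equations give

$$
|\ddot\tau|+|\ddot y|\le K(|y|+|z|),\qquad
|\ddot z+\langle b,y\rangle\dot\tau^2|\le K\big(|z|+|\dot z|+|y|^2+|y||\dot y|\big).
$$

Moreover,

$$
\ddot Z=\big(\ddot z+\langle b,y\rangle\dot\tau^2\big)+\langle\beta',\,\ddot\tau y+2\dot\tau\dot y\rangle+\langle\beta,\ddot y\rangle .
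$$

Therefore

$$
|\ddot Z|\le K_0(E+Q). \tag{7.2}
$$

Next,

$$
\begin{aligned}
\ddot\Phi={}&\big[p(p-1)\tau^{p-2}+2N|y|^2\big]\dot\tau^2+2(1+N\tau^2)\big(|\dot y|^2+\langle y,\ddot y\rangle\big)\\
&+8N\tau\dot\tau\langle y,\dot y\rangle+\big(p\tau^{p-1}+2N\tau|y|^2\big)\ddot\tau .
\end{aligned}
$$

The second line is $o(1)Q$. The square bracket is $o(1)$, and unit speed gives $\dot\tau^2\ge1-o(1)-K(E+Q)$. Also $|\langle y,\ddot y\rangle|\le K|y|^2+o(1)(E+Q)$. Hence

$$
\ddot\Phi\ge\big(2-K/N-o(1)\big)Q-o(1)E .
$$

For large $N$ and a small neighborhood, this gives $A\ddot\Phi\ge AQ-E$. We also have

$$
\Phi+|\dot\Phi|\le|y|^2+2|y||\dot y|+o(1)Q\le3N^{-1/2}Q,
$$

so $E\le|F|+|\dot F|+3AN^{-1/2}Q$. Put $K_1=K_0+1$. Together with (7.2), these bounds give

$$
\ddot F\ge\big(A-K_0-3K_1AN^{-1/2}\big)Q-K_1(|F|+|\dot F|).
$$

Fix a large $N\ge36K_1^2$. For every $A\ge2K_0$, all unit-speed geodesics in a small neighborhood of $o$ then satisfy

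$$
\ddot F\ge-K_1(|F|+|\dot F|). \tag{7.3}
$$

*Step 2: closing the body.* Work in a small convex ball $B=\bar B(o,2\epsilon)$, and put $G=d(o,\cdot)^2$. Let $\chi$ be smooth and convex, zero on $(-\infty,\epsilon^2]$ and positive elsewhere. For $a>0$, set

$$
\tilde F=F+a\chi(G),\qquad \mathcal C=\{x\in B:\tilde F(x)\le0\}.
$$

On $B$ we have $\ddot G\ge1$, $|\dot G|\le4\epsilon$ and $\chi(G)\le4\epsilon^2\chi'(G)$. Hence $\tilde F$ also satisfies (7.3) once $K_1(4\epsilon+4\epsilon^2)\le1$.

By Sard's theorem, we can choose $a$ to be a regular value of $-F/\chi(G)$ on $\{G>\epsilon^2\}$, and so large that $\tilde F>0$ on $\partial B$. On $\{G\le\epsilon^2\}$ we have $\partial_z\tilde F=-1$. Thus $\mathcal C$ is a compact domain with smooth boundary.

To prove convexity, restrict $\tilde F$ to a geodesic in $B$ with endpoints in $\mathcal C$. Its length is $\ell\le4\epsilon$. Suppose the restriction has a positive maximum $h$.

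Between that maximum and the next zero, let $\omega$ be the largest value of $-\dot{\tilde F}$. Then $h\le\ell\omega$. Take a point where $\omega$ is attained, and integrate (7.3) from the last preceding critical point up to it. On that interval $|\tilde F|\le h$ and $|\dot{\tilde F}|\le\omega$. Therefore

$$
\omega\le K_1\ell(h+\omega)\le K_1\ell(1+\ell)\,\omega ,
$$

which is impossible for small $\epsilon$. So $\mathcal C$ is convex.

*Step 3: normal coordinates.* The normal and Fermi charts agree to second order at $o$, since the Christoffel symbols of both vanish there. Put $\xi'=(\xi_2,\xi_3)$. Expanding in $\xi'$, the Fermi coordinates of $\operatorname{Exp}_o\xi$ are

$$
(\xi_1,\ J(\xi_1)/\xi_1)+o(|\xi'|^2),
$$

where $J$ is the Jacobi field with $J(0)=0$ and $J'(0)=\xi'$. For the part of $J$ with initial derivative $\xi_2$, equation (3.1) gives $j(\xi_1)=O(|\xi_1|^{m+3}|\xi_2|)$. Hence

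$$
\tau=\xi_1+o(|\xi'|^2),\qquad y=\xi_2+o(|\xi'|),\qquad z=\xi_3+O(|\xi_1|^k|\xi_2|)+o(|\xi_2|^2+|\xi_3|).
$$

Using $2|\xi_1|^k|\xi_2|\le P/A$ and $|\langle\beta,y\rangle|\le K\Phi$, we obtain

$$
|F-(P-\xi_3)|\le\big(K/A+o(1)\big)\big(P+|\xi_3|\big).
$$

Choose $A$ large and then $\epsilon$ small, so that the first factor is at most $\vartheta/4$. Since $\tilde F\ge F$, with equality for $|\xi|\le\epsilon$, the inclusions (7.1) follow. ∎

### 7.2 An invariant slow tube

On a small ball about $o$, the objective $f=\frac12d(o,\cdot)^2$ is geodesically strongly convex and $L$-smooth with $L=5/4$. It satisfies the quadratic error bound with $\mu=\sqrt2$. We adapt the slow tube of [3, 7], adding the $n-2$ directions of $V$.

**Lemma 7.2 (Slow trajectories).** *Let $\vartheta$ be sufficiently small, and let $\mathcal C$ be a sufficiently small body from Lemma 7.1. For a nonempty open set of initial points, short-step RFW with $L=5/4$ satisfies $f(x_t)=\Theta(t^{-p/(p-1)})$, for every choice of oracle solutions.*

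*Proof.* For $\zeta>0$, define $\varepsilon>0$ by $\zeta=A\varepsilon^p$. In normal coordinates, consider the tube of points

$$
x=\big(\zeta^2T/\varepsilon,\ \zeta^2Y/\varepsilon^k,\ \zeta\big),\qquad |T|\in I,\quad|Y|\le\delta,\quad0<\zeta\le\zeta_0 .
$$

The compact interval $I\subset(0,\infty)$ and the number $\delta>0$ are chosen below and depend only on $p$. In this proof $o(1)$ refers to $\zeta\to0$. We have $|x|=\zeta(1+o(1))$ and $P(x)=o(\zeta)$, so $x\in\mathcal C$ when $\zeta_0$ is small.

*The oracle.* The smooth map $\operatorname{Log}_xv-(v-x)$ vanishes for $x=0$, and its $2$-jet vanishes at $(0,0)$. Hence

$$
\operatorname{Log}_xv=v-x+O\big(|x|(|x|+|v|)^2\big). \tag{7.4}
$$

Write $v=(\varepsilon\hat v_1,\varepsilon^k\hat v_2,\zeta\hat v_3)$. Since $f(x)=|x|^2/2$, the oracle objective divided by $\zeta^2$ is

$$
T\hat v_1+\langle Y,\hat v_2\rangle+\hat v_3-1+o(1)+O(|v|^2).
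$$

At an oracle solution this is nonpositive, while (7.1) gives $\hat v_3\ge(1-\vartheta)(\hat v_1^p+|\hat v_2|^2)$. Thus $\hat v$ is bounded independently of $\vartheta$ and $A$, and so $|v|=o(1)$.

We write $\approx$ for equality up to an error that can be made uniformly small by taking first $\vartheta$ and then $\zeta_0$ small. Both inclusions in (7.1) show that $(\hat v_1,\hat v_2)$ nearly minimizes the strictly convex coercive function

$$
T\hat v_1+\hat v_1^p+\langle Y,\hat v_2\rangle+|\hat v_2|^2,
$$

and that $\hat v_3\approx\hat v_1^p+|\hat v_2|^2$. Define $\sigma>0$ by $|T|=p\sigma^{p-1}$. Then

$$
\hat v_1\approx-\operatorname{sgn}(T)\,\sigma,\qquad \hat v_2\approx-Y/2,\qquad \hat v_3\approx\sigma^p+|Y|^2/4 .
$$

The oracle radius is $\varepsilon|\hat v_1|(1+o(1))$. The short step $\eta$ therefore satisfies

$$
\frac{\varepsilon^2}{\zeta^2}\,\eta\approx\frac{1+(p-1)\sigma^p+|Y|^2/4}{L\sigma^2}.
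$$

In particular $\eta=\Theta(\zeta^{2-2/p})=o(\zeta)$, and the cap on the step is inactive.

*The update.* By (7.4) and the geodesic equation, $x^+=x+\eta(v-x+o(\zeta))$. In tube coordinates this reads

$$
\begin{aligned}
\zeta^+&=\zeta\big(1-\eta(1-\hat v_3+o(1))\big),\\
Y^+&=Y+\eta'(\hat v_2+o(1)),\qquad \eta'=\eta/(A\zeta)=o(1),\\
-\operatorname{sgn}(T)\,T^+&\approx\mathcal S(|T|)+\frac{|Y|^2}{4L\sigma},
\end{aligned}
$$

where

$$
\mathcal S(p\sigma^{p-1})=\frac{1+(p-1)\sigma^p}{L\sigma}-p\sigma^{p-1}.
$$

For $L=5/4$, the map $\mathcal S$ has a fixed point at $\sigma^{-p}=3p/2+1$. Its derivative there is

$$
\frac1L-1-\frac2{p-1}=-\frac15-\frac2{p-1},
$$

which lies in $(-1,0)$ because $p\ge4$.

*Invariance.* Choose $I$ around this fixed point so that $\mathcal S(I)\subset\operatorname{int}I$ and $\sigma^p\le1/4$ on $I$. Then choose $\delta$, $\vartheta$ and $\zeta_0$ small, in that order. We obtain $|T^+|\in I$, $0\le\hat v_3\le1/2$, and

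$$
|Y^+|\le(1-\eta'/2)\delta+\eta'\delta/2=\delta .
$$

The tube is therefore invariant, and $\zeta-\zeta^+=\Theta(\zeta^{3-2/p})$ on it. The increments of $\zeta_t^{-(2-2/p)}$ lie between two positive constants. Hence $f(x_t)=\Theta(\zeta_t^2)=\Theta(t^{-p/(p-1)})$. ∎

### 7.3 Sharpness of the power and of the rate

**Theorem 7.3 (Same-policy sharpness).** *Suppose a flag at $o$ has order at least $m$, and put $p=2m+4$. Every neighborhood of $o$ contains a convex body $\mathcal C$ with $C^\infty$ boundary such that:*

*(a) $\mathcal C\notin\mathrm{DGUC}_q$ for every $q<p$;*

*(b) short-step RFW with $L=5/4$, applied to $\frac12d(o,\cdot)^2$, has error $\Theta(t^{-p/(p-1)})$ for a nonempty open set of initial points.*

*Proof.* Take the body of Lemma 7.2, which gives (b). By (7.1), it contains $o$ and $v=(s,0,2As^p)$ for small $s>0$. The midpoint of these two points is $v/2$. It lies within $O(s^p)$ of the infeasible region $\{\xi_3<0\}$, while $d(o,v)\ge s$. Thus $\mathrm{DGUC}_q$ forces $s^q=O(s^p)$, that is, $q\ge p$. ∎

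Combining Theorems 4.2, 5.1, 6.1 and 7.3 answers the question of the introduction.

**Corollary 7.4 (The critical power of a manifold).** *Suppose $m(\mathcal M)<\infty$, and put $p=2m(\mathcal M)+4$.*

*(a) The least $q$ for which every smooth convex body in $\mathcal M$ satisfies $\mathrm{DGUC}_q$ is $p$.*

*(b) The largest convergence exponent of short-step RFW that holds on all these bodies, for all smooth geodesically convex objectives with a quadratic error bound, is $p/(p-1)$.*

*If $m(\mathcal M)=\infty$, no finite power and no exponent greater than one holds for all such problems. For an open dense set of metrics, $p$ is at most $16$ if $n=3$, at most $12$ if $n=4,5$, and at most $10$ if $n\ge6$. Equality holds on a nonempty open set of metrics.*

## 8 Discussion and outlook

Once the feasible-set power is given, ambient curvature affects only the constant in the bound of [7]. The results above show that it also limits the power itself. An arbitrarily small generic perturbation of a flat or hyperbolic metric in dimension at least six makes every smooth convex body uniformly convex of power $10$. Symmetric spaces do not show this effect because their Jacobi eigenvectors are parallel.

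The bounds are asymptotic and concern a fixed manifold. The constant in Lemma 3.4 tends to zero as the metric approaches a locally symmetric one, and we do not claim dimension-free constants. The lower bound concerns the short-step policy and does not address other algorithms that use the same oracle.

Two geometric questions remain. We have not shown that the Hölder exponent in Remark 4.3 is sharp for $\theta<1$. Also, Remark 3.2 shows that the critical power is always at least $6$, but we do not know its smallest value among all metrics on a given manifold.
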